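\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ps}{\geq_{\mathcal{PS}}}
\newcommand{\pss}{>_{\mathcal{PS}}}
\newcommand{\best}{\operatorname{best}}

\title{Bounding the Manipulability of Efficient Two-Voter Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Teplova and Ianovski ordered the $k$-approval and truncated Borda families by inclusion of manipulable profiles, and found a single hierarchy: with two voters, truncated Borda becomes less manipulable as the ballot is shortened, down to plurality. We determine how far this can be taken. With two voters and $m\geq3$ candidates, no anonymous, Pareto efficient rule lies strictly below plurality. If profiles are counted instead, the largest fraction at which such a rule can be non-manipulable is $(\frac12+o(1))\ln^2m/m$ as $m\to\infty$. A status quo rule attains this, and plurality falls short by a logarithmic factor. Without anonymity, every efficient two-voter rule agrees with one dictator on its non-manipulable profiles, up to exceptions that make up at most $(1+o(1))/\sqrt m$ of all profiles. This constant is also optimal. The case of two voters is special: for any fixed larger number, an anonymous efficient rule can be non-manipulable on a fraction of profiles that does not vanish as $m$ grows.
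\end{abstract}

\section{Introduction}

A designer who wants sincere ballots cannot have them at every profile. Once three candidates can win, every rule other than a dictatorship sometimes rewards a lie \citep{Gibbard1973,Satterthwaite1975}. What the designer can do is choose a rule that rewards lies in fewer situations than its competitors. \citet{Pathak2013} made this precise by calling $f$ more manipulable than $g$ when $f$ is manipulable at every profile where $g$ is.

\citet{Teplova2022} tested this notion on the $k$-approval and truncated Borda families. Within each family they found the rules incomparable, apart from one case. With two voters and $m$ candidates, the truncated Borda rules form a chain,
$$\beta_{m-2}\pss\dots\pss\beta_2\pss\beta_1,$$
whose least manipulable member is plurality. Two parties choosing from a long list, as in the selection of an arbitrator, thus seem to have a real choice to make. This raises two questions. Can the chain be continued below plurality? And if we are free to replace it with any other chain of reasonable rules, how much sincerity can the best member secure?

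The second question is one of minimal manipulability. \citet{Kelly1988} and \citet{Fristrup1998} studied it for non-dictatorial two-voter rules. In that class very few profiles need be manipulable, as one can alter a dictatorship at a single profile. Maus, Peters and Storcken imposed anonymity, and found rules with a status quo to be optimal among surjective rules that read only the top of each ballot \citep{Maus2007a}, and among efficient rules for three candidates \citep{Maus2007b}. Neither result covers rules that read a full ranking of many candidates.

Such rules are covered by the quantitative Gibbard--Satterthwaite theorems that grew out of the work of \citet{Friedgut2011}. The closest to our setting is that of \citet{Dobzinski2008}, who showed that an efficient two-voter rule which is rarely manipulable is close to a dictatorship. \citet{Isaksson2012} and \citet{Mossel2015} treat any number of voters and do not need efficiency. These theorems also show that a random misreport has a fair chance of success, which we do not attempt. However, they lose factors polynomial in $m$, so the fraction of manipulable profiles they guarantee tends to zero as the list of candidates grows. We will see that for anonymous efficient two-voter rules the fraction tends to one, and we will find the exact rate.

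\subsection{Our contribution}

For two voters, we show that no anonymous efficient rule is strictly less manipulable than plurality (Proposition~\ref{prop:minimal}). Our main result is that the largest fraction of non-manipulable profiles for such a rule is
$$\frac{\ln^2m}{2m}+O\!\left(\frac{\ln m}{m}\right)$$
(Theorem~\ref{thm:anon}), against about $2\ln m/m$ for plurality. Any two of these rules therefore differ in manipulability on only a vanishing fraction of profiles.

Dropping anonymity does not open up much more. For every efficient two-voter rule there is a voter such that the non-manipulable profiles at which this voter's favourite loses make up at most $(1+o(1))/\sqrt m$ of all profiles, and this is attained (Theorem~\ref{thm:general}). Neither theorem assumes neutrality or monotonicity. Finally, we give an example showing that Theorem~\ref{thm:anon} does not extend to three or more voters (Proposition~\ref{prop:three}), and derive a consequence for the manipulability notion of \citet{Arribillaga2016} that holds for every even number of voters (Corollary~\ref{cor:am}).

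\section{Preliminaries}

There are $n$ voters and a set $\CC=\{c_1,\dots,c_m\}$ of $m\geq3$ candidates, listed in tie-breaking order. Each voter holds an element of $\CL(\CC)$, the set of linear orders on $\CC$, and a voting rule is a map $f:\CL(\CC)^n\to\CC$. For an order $P$, we write $P(i)$ for the candidate in position $i$, $P[r]$ for the set of the first $r$ candidates, and $\best_P X$ for the highest ranked member of a set $X$.

\begin{definition}
A candidate \emph{dominates} another if every voter ranks the first above the second. A rule is \emph{efficient} if it never elects a dominated candidate, and \emph{anonymous} if permuting the voters never changes the winner.
\end{definition}

\begin{definition}
A rule is \emph{manipulable} at a profile if some voter can obtain a winner he strictly prefers by changing his own ballot. Otherwise the profile is \emph{stable}. The fraction of profiles that are stable under $f$ is $s(f)$.

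Following \citet{Pathak2013}, $f\ps g$ means that every profile stable under $f$ is stable under $g$. We write $f\pss g$ if, in addition, $g\ps f$ fails.
\end{definition}

Until Section~\ref{sec:more} we have $n=2$, and a profile is written $(P,Q)$. Probabilities refer to independent, uniformly random orders, so they are simply fractions of profiles. Asymptotic notation refers to $m\to\infty$ and is uniform over rules. We put $H_m=1+\frac12+\dots+\frac1m$ and $L=1+\ln m$, so that $\ln m\leq H_m\leq L$.

We will work with option sets, in the manner of \citet{Barbera1990}.

\begin{definition}
The \emph{option sets} of voters 1 and 2 are
$$A(Q)=\{f(P',Q):P'\in\CL(\CC)\},\qquad B(P)=\{f(P,Q'):Q'\in\CL(\CC)\}.$$
If $f$ is anonymous then $A(P)=B(P)$, and we call this set $O(P)$. We also define
$$\sigma_1=\E\,\frac1{|B(P)|},\qquad \sigma_2=\E\,\frac1{|A(Q)|}.$$
\end{definition}

The winner always lies in $A(Q)\cap B(P)$, and $(P,Q)$ is stable if and only if
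\begin{equation}\label{eq:stable}
f(P,Q)=\best_P A(Q)=\best_Q B(P).
\end{equation}

\begin{lemma}\label{lem:position}
For every rule and every $i$: $\Pr[\text{stable},\,f(P,Q)=P(i)]\leq\sigma_1$ and $\Pr[\text{stable},\,f(P,Q)=Q(i)]\leq\sigma_2$.
\end{lemma}
\begin{proof}
Fix $P$. By \eqref{eq:stable}, the first event requires $P(i)=\best_QB(P)$, which has probability $0$ or $1/|B(P)|$. The second bound is symmetric.
\end{proof}

The one outside result we need is the theorem of \citet{Erdos1961}: if $1\leq j\leq M/2$, then a family of pairwise intersecting $j$-subsets of an $M$-set contains at most a fraction $j/M$ of all its $j$-subsets.

\section{Plurality and the Status Quo Rule}

In this section we show that the truncated Borda chain cannot be continued downwards by an anonymous efficient rule, although a rule outside the chain has many more stable profiles.

With two voters, plurality ($\beta_1$) elects whichever of the two top candidates comes first in the tie-breaking order. Write $\CC_i=\{c_1,\dots,c_i\}$. If $P(1)=c_i$, then $O(P)=\CC_i$. Hence a profile with $P(1)=c_i$, $Q(1)=c_j$ and $i\leq j$ is stable under $\beta_1$ if and only if
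\begin{equation}\label{eq:plurality}
\best_Q\CC_i=c_i.
\end{equation}

\begin{proposition}\label{prop:minimal}
For $n=2$, all $m\geq3$: there is no anonymous efficient rule $g$ with $\beta_1\pss g$.
\end{proposition}
\begin{proof}
Let $g$ be anonymous and efficient, with $\beta_1\ps g$, and let $O$ denote its option sets. We prove by induction on $i$ that:
\begin{enumerate}
\item[(a)] $O(P)=\CC_i$ whenever $P(1)=c_i$;
\item[(b)] $c_i\in O(Q)$ whenever $Q(1)=c_j$ with $j>i$.
\end{enumerate}
For a given $i$, (b) follows from (a). Take $P$ beginning $c_i,c_j$. Only these two candidates are undominated in $(P,Q)$, and $c_j\notin O(P)$, so $c_i$ wins.

We turn to (a). If $P(1)=c_i$ then $\CC_i\subseteq O(P)$, by (b) for smaller indices and because $g(P,P)=c_i$. For contradiction, suppose that $x\in O(P_0)\setminus\CC_i$ for some $P_0$ with top $c_i$. Choose orders of the following form:
\[
\begin{array}{|c|l|}
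\hline
P_1 & c_i\ \dots\ x\\
\hline
Q_x & x\ c_i\ \dots\\
\hline
\end{array}
\]
By \eqref{eq:plurality}, $(P_0,Q_x)$ and $(P_1,Q_x)$ are stable under $\beta_1$, and so under $g$. At the first profile \eqref{eq:stable} shows that $x$ wins and that $c_i\notin O(Q_x)$. At the second only $x$ and $c_i$ are undominated, so $x$ wins again. As $P_1$ ranks $x$ last, \eqref{eq:stable} gives $O(Q_x)=\{x\}$.

Case one: $i>1$. This contradicts $c_1\in O(Q_x)$, which holds by (b).

Case two: $i=1$. Since $x$ wins whenever one ballot is $Q_x$, every option set contains $x$. Take $y\notin\{c_1,x\}$. If $y\in O(P_1)$, the argument above would produce an option set equal to $\{y\}$, so $y\notin O(P_1)$. Let $R$ begin $y,x$. The profile $(P_1,R)$ is stable by \eqref{eq:plurality}, so its winner is $\best_RO(P_1)=x$. But $y$ dominates $x$.

This proves (a). Now let $(P,Q)$ be stable under $g$, where without loss of generality the tops are $c_i$ and $c_j$ with $i\leq j$. By \eqref{eq:stable}, $\best_Q\CC_i=\best_P\CC_j=c_i$, so the profile is stable under $\beta_1$. Thus $g\ps\beta_1$.
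\end{proof}

The next rule is a form of the status quo voting considered by \citet{Maus2007b}.

\begin{definition}
Fix a candidate $z$, and let $U(P)$ consist of $z$ and the candidates that $P$ ranks above $z$. The \emph{status quo rule}, $\gamma$, elects the undominated member of $U(P)\cap U(Q)$ that comes first in the tie-breaking order.
\end{definition}

The set $U(P)\cap U(Q)$ contains $z$, and contains every candidate that dominates one of its members. So $\gamma$ is well defined, anonymous and efficient.

\begin{proposition}\label{prop:count}
For $n=2$, all $m\geq3$:
$$s(\beta_1)=\frac{2H_m-1}{m},\qquad s(\gamma)=\frac1m\Big(H_m+\sum_{1\leq j<i\leq m}\frac1{ij}\Big)\geq\frac{H_m^2}{2m}.$$
\end{proposition}
\begin{proof}
Given tops $c_i$ and $c_j$ with $i<j$, condition \eqref{eq:plurality} has probability $1/i$. Adding the profiles with equal tops,
$$s(\beta_1)=\frac1m+\frac2{m^2}\sum_{i=1}^m\frac{m-i}{i}=\frac{2H_m-1}m.$$

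Under $\gamma$ we have $O(P)=U(P)$. The other voter obtains $z$ by ranking it first, and any other $x\in U(P)$ with a ballot beginning $x,z$. Since $z$ is always available, each voter's best option lies in $I=U(P)\cap U(Q)$. If these best options coincide, that candidate is the only undominated member of $I$, and wins. So the profile is stable exactly when $\best_PI=\best_QI$. Given $|I|=j+1$, this has probability $1$ if $j=0$, and $1/j$ otherwise.

The position $i$ of $z$ in $P$ is uniform, and given $P$, the size of $I$ is uniform on $\{1,\dots,i\}$. Hence $\Pr[|I|=j+1]=\frac1m\sum_{i=j+1}^m\frac1i$, which yields the formula. The inequality holds because $\sum_{j<i}\frac1{ij}=\frac12\big(H_m^2-\sum_i i^{-2}\big)$ and $\sum_i i^{-2}\leq H_m$.
\end{proof}

\section{Anonymous Rules}

Throughout this section $f$ is an efficient two-voter rule. We are heading for Theorem~\ref{thm:anon}, which says that $\gamma$ is asymptotically optimal among anonymous rules. Only the first lemma uses anonymity, and the others will serve again in Section~\ref{sec:general}.

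We begin by showing that option sets are seldom small. The proof averages over cyclic orders, as in \citet{Katona1972}, and uses the easy half of the condition of \citet{Landau1953} on tournament scores.

\begin{lemma}\label{lem:circle}
If $f$ is anonymous, then $\sigma_1=\sigma_2\leq H_m/m$.
\end{lemma}
\begin{proof}
Partition $\CL(\CC)$ into classes of $m$ cyclic shifts. Let $P_1,\dots,P_m$ be one class, with $P_i=a_ia_{i+1}\dots a_{i-1}$ and indices taken modulo $m$. Consider $(P_i,P_j)$ with $i\neq j$. Here $a_i$ dominates $a_{i+1},\dots,a_{j-1}$, and $a_j$ dominates $a_{j+1},\dots,a_{i-1}$. The winner is therefore $a_i$ or $a_j$, so $a_i\in O(P_j)$ or $a_j\in O(P_i)$. Also $a_i\in O(P_i)$. It follows that the option sets of any $k$ orders in the class have total size at least $k+\binom k2=1+\dots+k$.

Let $d_1\leq\dots\leq d_m$ be the sizes of the $m$ option sets. The partial sums of $d_i-i$ are non-negative, and the weights $1/(id_i)$ are positive and decreasing. Summation by parts gives
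$$H_m-\sum_{i=1}^m\frac1{d_i}=\sum_{i=1}^m\frac{d_i-i}{id_i}\geq0.$$
So $1/|O(P)|$ averages at most $H_m/m$ on every class.
\end{proof}

Together with Lemma~\ref{lem:position}, this takes care of winners near the top of a ballot. A winner further down both ballots is stable only if each voter denies the other everything better.

\begin{definition}
For $1\leq r,t\leq m$, a profile $(P,Q)$ is \emph{$(r,t)$-blocked} if $P[r]\cap A(Q)=\emptyset$ and $Q[t]\cap B(P)=\emptyset$.
\end{definition}

\begin{lemma}\label{lem:winner}
Let $(P,Q)$ be $(r,t)$-blocked, with winner $w$. Then $P[r]$ and $Q[t]$ are disjoint and do not contain $w$, so $r+t<m$. Moreover, $P$ ranks $w$ above all of $Q[t]$, and $Q$ ranks $w$ above all of $P[r]$.
\end{lemma}
\begin{proof}
As $w\in A(Q)\cap B(P)$, it lies in neither $P[r]$ nor $Q[t]$. So $P$ ranks all of $P[r]$ above $w$, and $Q$ ranks all of $Q[t]$ above $w$. If any of the other claims failed, some candidate would dominate $w$.
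\end{proof}

The next lemma is the heart of the argument. It passes from pairs of sets to the family of their intersections. A step of this kind, carried out on a cyclic order, is used by \citet{Huang2024} to count pairs in an intersecting family.

\begin{lemma}\label{lem:key}
Let $X,Y\subseteq\CC$ be disjoint, with $|X|=r\geq1$, $|Y|=t\geq2$ and $N=m-r-t\geq1$. Condition on $P[r]=X$ and $Q[t]=Y$. Let $K$ be the event that the profile is $(r,t)$-blocked, and $W$ the event that $P(r+1)=Q(t+1)$.
\begin{enumerate}
\item If $r\geq2$, then $\displaystyle\Pr[K\mid W]\leq\frac1{(r-1)(t-1)}+\frac4N$.
\item If $r=1$, then $\displaystyle\Pr[K\mid W]\leq L\Big(\frac1{t-1}+\frac2N\Big)$ and $\displaystyle\Pr[K]\leq\frac L{t-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z=\CC\setminus(X\cup Y)$. Define the possibly empty sets $S,T\subseteq Z$ by reading the two ballots from the top:
\[
\begin{array}{|c|c|c|c|c|}
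\hline
P & X & S & \best_PY & \dots\\
\hline
Q & Y & T & \best_QX & \dots\\
\hline
\end{array}
\]
Put $j=|S\cap T|$, $d=|Z\setminus(S\cup T)|$, and $\varphi=\min\big(1,\frac j{d+1}\big)$. We first claim that
\begin{equation}\label{eq:phi}
\Pr[K]\leq\E[\varphi],\qquad \Pr[K\mid W]\leq\E[\varphi\mid W].
\end{equation}

The event $K$ consists of a condition on $P$ alone, $Y\cap B(P)=\emptyset$, and a condition on $Q$ alone, $X\cap A(Q)=\emptyset$. Let $\mathcal S$ be the family of sets $S$ arising from orders $P$ that begin with $X$ and meet the first condition. Define $\mathcal T$ likewise. Any such $P$ together with any such $Q$ forms a blocked profile, whose winner lies in $S\cap T$ by Lemma~\ref{lem:winner}. So every member of $\mathcal S$ meets every member of $\mathcal T$. Let $F$ be the event that $S\in\mathcal S$ and $T\in\mathcal T$. Then $K\subseteq F$.

Now condition on $S_0=S\setminus T$, $T_0=T\setminus S$ and $j$, which also fixes $d$. The sets $S$ and $T$ are independent, and the probability of each value depends only on its size. Hence $J=S\cap T$ is a uniformly random $j$-subset of the $(j+d)$-set $Z\setminus(S_0\cup T_0)$. If $F$ holds for two values $J$ and $J'$, not necessarily distinct, then
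$$J\cap J'=(S_0\cup J)\cap(T_0\cup J')\neq\emptyset.$$
Thus $F$ is impossible if $j=0$. If $1\leq j\leq d$, the Erd\H os--Ko--Rado theorem bounds its probability by $j/(j+d)\leq j/(d+1)$. If $j>d$, then $\varphi=1$. In every case
$$\Pr[F\mid S_0,T_0,j]\leq\varphi,$$
which gives the first half of \eqref{eq:phi}. Given $S$ and $T$, the event $W$ has probability $0$ if either is empty, and $j/(|S||T|)$ otherwise. This is a function of $(S_0,T_0,j)$, and $F$ is determined by $(S,T)$. Therefore $\Pr[F\cap W]\leq\E[\varphi\mathbf 1_W]$, which gives the second half.

It remains to estimate $\varphi$. Generate the order of $P$ on $Z\cup Y$ by sorting independent uniform labels from $[0,1]$, smallest first, and let $p$ be the least label in $Y$. Do the same for $Q$ on $Z\cup X$, and let $q$ be the least label in $X$. Then $p$ and $q$ are independent, and $p$ has density $t(1-p)^{t-1}$, so
\begin{equation}\label{eq:beta}
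\E\,\frac p{1-p}=\frac1{t-1},\qquad\E\,\frac1{1-p}=\frac t{t-1}\leq2.
\end{equation}
If $r\geq2$, the same holds with $q$ and $r$ in place of $p$ and $t$. Given $p$ and $q$, each member of $Z$ independently falls in $S\cap T$ with probability $u=pq$, and outside $S\cup T$ with probability $v=(1-p)(1-q)$.

A binomial variable $D$ with parameters $M$ and $v$ satisfies
\begin{equation}\label{eq:binomial}
\E\,\frac1{D+1}=\frac{1-(1-v)^{M+1}}{(M+1)v}\leq\frac1{(M+1)v}.
\end{equation}
Write $j$ as a sum of $N$ indicators, and for each apply \eqref{eq:binomial} to the other $N-1$ members of $Z$. This gives
\begin{equation}\label{eq:plain}
\E\Big[\frac j{d+1}\,\Big|\,p,q\Big]\leq\frac uv=\frac{pq}{(1-p)(1-q)}.
\end{equation}
Given $W$, the common candidate lies in $S\cap T$, and the rest of each ballot is uniformly random. We may generate the rest by fresh labels as above, with $N-1$ candidates in place of $Z$. These contribute at most $u/v$ to the expectation of $j/(d+1)$, as before, and the common candidate contributes at most $1/(Nv)$ by \eqref{eq:binomial}. With $p$ and $q$ now taken from the fresh labels,
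\begin{equation}\label{eq:given}
\E\Big[\frac j{d+1}\,\Big|\,W,p,q\Big]\leq\frac{pq+1/N}{(1-p)(1-q)}.
\end{equation}

Case one: $r\geq2$. Take expectations in \eqref{eq:given}, and use \eqref{eq:beta} and \eqref{eq:phi}.

Case two: $r=1$. Here $q$ is uniform. Splitting the integral at $q=1-1/m$, for any $c\geq0$ we have
$$\int_0^1\min\Big(1,\frac c{1-q}\Big)\,dq\leq\frac1m+c\ln m.$$
Apply this with $c=(p+1/N)/(1-p)$ for \eqref{eq:given}, and with $c=p/(1-p)$ for \eqref{eq:plain}. Both bounds then follow from \eqref{eq:beta}, \eqref{eq:phi} and $1/m\leq1/(t-1)$.
\end{proof}

\begin{lemma}\label{lem:sum}
For every efficient two-voter rule:
\begin{enumerate}
\item $\Pr[\text{stable},\,f(P,Q)\notin P[2]\cup Q[2]]\leq(\frac12\ln^2m+17L)/m$;
\item $\Pr[\text{stable},\,f(P,Q)\notin\{P(1),Q(1)\}]\leq25L^2/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $r,t\geq1$, let $s_{r,t}$ be the probability that the profile is stable with winner $P(r+1)=Q(t+1)$. By \eqref{eq:stable} such a profile is $(r,t)$-blocked. So by Lemma~\ref{lem:winner} the sets $P[r]$ and $Q[t]$ are disjoint, and $N=m-r-t\geq1$. All sums over $r,t$ below are restricted to this range.

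Let $\pi_{r,t}$ be the probability that $P[r]\cap Q[t]=\emptyset$ and $P(r+1)=Q(t+1)$. It is symmetric in $r$ and $t$, and
\begin{equation}\label{eq:pi}
\pi_{r,t}=\frac{\binom{m-r}t}{\binom mt}\cdot\frac N{(m-r)(m-t)}\leq\Big(1-\frac rm\Big)^t\frac N{(m-r)(m-t)}\leq\frac{e^{-rt/m}}m,
\end{equation}
where the last step uses $(m-r)(m-t)=mN+rt$. By Lemma~\ref{lem:key},
$$\sum_{r,t\geq2}s_{r,t}\leq\sum_{r,t\geq2}\frac{\pi_{r,t}}{(r-1)(t-1)}+4\sum_{r,t\geq2}\frac{\pi_{r,t}}N.$$

In the first sum put $a=r-1$ and $b=t-1$. For $x>0$ we have $1-e^{-x}\geq xe^{-x}$, and hence $\sum_{b\geq1}e^{-bx}/b=-\ln(1-e^{-x})\leq\ln(1/x)+x$. So the first sum is at most
$$\frac1m\sum_{a=1}^m\frac1a\sum_{b\geq1}\frac{e^{-ab/m}}b\leq\frac1m\sum_{a=1}^m\Big(\frac{\ln(m/a)}a+\frac1m\Big)\leq\frac{\frac12\ln^2m+L}m.$$
Here we bounded the terms $\ln(m/a)/a$ with $a\geq2$ by $\int_1^m\frac{\ln(m/x)}x\,dx=\frac12\ln^2m$.

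The second sum is at most twice its part with $t\leq r$, where $m-t>m/2$. By the middle expression in \eqref{eq:pi},
$$\sum_{r,t\geq2}\frac{\pi_{r,t}}N\leq\frac4{m^2}\sum_{t=2}^m\sum_{r=1}^m\Big(1-\frac rm\Big)^{t-1}\leq\frac4{m^2}\sum_{t=2}^m\frac mt\leq\frac{4L}m.$$
This proves the first statement.

For the second, Lemma~\ref{lem:key} and $\pi_{1,t}\leq1/m$ give
$$\sum_{t\geq2}s_{1,t}\leq\frac Lm\sum_{t=2}^{m-2}\Big(\frac1{t-1}+\frac2{m-1-t}\Big)\leq\frac{3L^2}m.$$
Exchanging the voters gives the same bound for $\sum_{r\geq2}s_{r,1}$, and $s_{1,1}\leq\pi_{1,1}\leq1/m$. The total is at most $(\frac12\ln^2m+17L+6L^2+1)/m\leq25L^2/m$.
\end{proof}

\begin{theorem}\label{thm:anon}
For $n=2$, all $m\geq3$: every anonymous efficient rule $f$ satisfies
$$s(f)\leq\frac{\ln^2m}{2m}+\frac{21(1+\ln m)}m,$$
and the status quo rule satisfies $s(\gamma)\geq\dfrac{\ln^2m}{2m}$.
\end{theorem}
\begin{proof}
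By Lemmas~\ref{lem:position} and~\ref{lem:circle}, stable profiles with a winner in $P[2]\cup Q[2]$ have probability at most $4L/m$. Lemma~\ref{lem:sum} bounds the rest. The lower bound is Proposition~\ref{prop:count}.
\end{proof}

Efficiency cannot be weakened to unanimity here. Consider the rule that elects the common top if there is one, and $z$ otherwise. When the tops differ from each other and from $z$, the profile is stable exactly if each voter prefers $z$ to the other's top. So the fraction of stable profiles tends to $1/4$.

\section{Non-Anonymous Rules}\label{sec:general}

We keep $f$ efficient, but no longer ask that it treat the two voters equally. A dictatorship is stable everywhere, so we count only the stable profiles at which $f$ departs from one:
$$s^*(f)=\min\big\{\Pr[\text{stable},\,f(P,Q)\neq P(1)],\ \Pr[\text{stable},\,f(P,Q)\neq Q(1)]\big\}.$$
We will show that the largest value of $s^*(f)$ is asymptotic to $1/\sqrt m$ (Theorem~\ref{thm:general}).

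\begin{proposition}\label{prop:list}
For $n=2$: there are efficient rules with $s^*(f)\geq(1-o(1))/\sqrt m$.
\end{proposition}
\begin{proof}
Let $k=\lfloor\sqrt m\rfloor$. Elect $P(1)$ if it lies in $\CC_k$, and $Q(1)$ otherwise. The winner is always somebody's top, so the rule is efficient.

If $P(1)\in\CC_k$ and $Q(1)\neq P(1)$, then voter 1 gets his top and voter 2 can change nothing. These stable profiles have probability $\frac km(1-\frac1m)$.

Now suppose that $Q(1)\notin\CC_k$, and that $P$ ranks $Q(1)$ above all of $\CC_k$, but not first. Then $Q(1)$ wins, and is voter 1's best member of $A(Q)=\CC_k\cup\{Q(1)\}$. These stable profiles have probability $(1-\frac km)(\frac1{k+1}-\frac1m)$. Both probabilities are $(1-o(1))/\sqrt m$.
\end{proof}

For the upper bound we need a substitute for Lemma~\ref{lem:circle}. For $1\leq k,l\leq m$, let
$$\Phi(k)=\Pr[|B(P)|\leq k],\qquad\Psi(l)=\Pr[|A(Q)|\leq l].$$
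Let $b_{k,l}(r,t)$ be the probability that $|B(P)|\leq k$, $|A(Q)|\leq l$, and the profile is $(r,t)$-blocked. A fixed set of at most $l$ candidates meets $P[r]$ with probability at most $lr/m$, and similarly for $Q[t]$. Therefore
\begin{equation}\label{eq:union}
\Phi(k)\Psi(l)\leq b_{k,l}(r,t)+\Psi(l)\frac{lr}m+\Phi(k)\frac{kt}m.
\end{equation}

\begin{lemma}\label{lem:small}
Let $\lambda=\lceil\log_2m\rceil$. For all $k,l$: $\min\{\Phi(k),\Psi(l)\}\leq7kl\lambda/m$.
\end{lemma}
\begin{proof}
Put $r=3k\lambda$ and $t=3l\lambda$. If either exceeds $m$ there is nothing to prove. Fix non-empty sets $A$ and $B$ with $|A|\leq l$ and $|B|\leq k$. The $(r,t)$-blocked profiles with these option sets form a product $\mathcal P\times\mathcal Q$, where
$$\mathcal P=\{P:B(P)=B,\ P[r]\cap A=\emptyset\},\qquad\mathcal Q=\{Q:A(Q)=A,\ Q[t]\cap B=\emptyset\}.$$
By Lemma~\ref{lem:winner}, the sets $\bigcup_{P\in\mathcal P}P[r]$ and $\bigcup_{Q\in\mathcal Q}Q[t]$ are disjoint. One of them has at most $m/2$ members, so $\Pr[P\in\mathcal P]\leq2^{-r}$ or $\Pr[Q\in\mathcal Q]\leq2^{-t}$. In either case the product has probability at most
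$$2^{-r}\Pr[A(Q)=A]+2^{-t}\Pr[B(P)=B].$$
There are at most $m^l$ choices of $A$ and $m^k$ of $B$. Summing over them,
$$b_{k,l}(r,t)\leq m^k2^{-r}+m^l2^{-t}\leq2/m^2.$$
If $\Phi(k)$ and $\Psi(l)$ both exceeded $7kl\lambda/m$, the right side of \eqref{eq:union} would be less than $(\frac2{49}+\frac37+\frac37)\Phi(k)\Psi(l)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sigma}
For every efficient two-voter rule: $\min\{\sigma_1,\sigma_2\}\leq(1+o(1))/\sqrt m$.
\end{lemma}
\begin{proof}
Let $\omega_k=\frac1{k(k+1)}$ for $k<m$, and $\omega_m=\frac1m$. Then $\sum_{k\geq j}\omega_k=1/j$, so
$$\sigma_1=\sum_{k=1}^m\omega_k\Phi(k),\qquad\sigma_2=\sum_{l=1}^m\omega_l\Psi(l).$$
Put $\tau=m^{-0.55}$. Call $k$ \emph{heavy} for $\Phi$ if $\Phi(k)\geq k\tau$, and similarly for $\Psi$. Since $\sum_kk\omega_k=H_m$, the indices that are not heavy contribute at most $\tau H_m=o(m^{-1/2})$ to either sum. We may thus assume that both functions have heavy indices, and that $m$ is large.

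Let $k_0$ and $l_0$ be the least heavy indices of $\Phi$ and $\Psi$. By Lemma~\ref{lem:small}, one of $k_0\tau$ and $l_0\tau$ is at most $7k_0l_0\lambda/m$. Exchanging the voters if necessary, assume it is the first. Then $l_0\geq\tau m/(7\lambda)$, so
$$\Psi(l_0)\geq l_0\tau\geq\frac{m^{-0.1}}{7\lambda}\geq m^{-0.11}.$$

Let $k$ be any heavy index of $\Phi$, so that $k\leq\Phi(k)m^{0.55}\leq m^{0.55}$. We apply \eqref{eq:union} with $l=l_0$, $r=1$ and $t=\lceil m^{0.85}/k\rceil$. Note that $m^{0.3}\leq t\leq m-2$ and $kt/m\leq2m^{-0.15}$. By Lemma~\ref{lem:winner} and the last bound of Lemma~\ref{lem:key},
$$b_{k,l_0}(1,t)\leq\frac L{t-1}\leq2Lkm^{-0.85}\leq2Lm^{-0.3}\,\Phi(k).$$
Dividing \eqref{eq:union} by $\Psi(l_0)$, we obtain
$$\Phi(k)\leq\frac{l_0}m+\big(2Lm^{-0.19}+2m^{-0.04}\big)\Phi(k).$$
So $\Phi(k)\leq(1+o(1))l_0/m$, uniformly over heavy $k$. The weights $\omega_k$ sum to 1, and $\Psi$ has no heavy index below $l_0$. Hence
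$$\sigma_1\leq(1+o(1))\frac{l_0}m+\tau H_m,\qquad\sigma_2\leq\frac1{l_0}+\tau H_m.$$
One of $l_0/m$ and $1/l_0$ is at most $1/\sqrt m$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:general}
For $n=2$, $m\to\infty$: the maximum of $s^*(f)$ over all efficient rules is $(1+o(1))/\sqrt m$.
\end{theorem}
\begin{proof}
If one voter's top loses, the winner is either the other voter's top or nobody's. By Lemmas~\ref{lem:position} and~\ref{lem:sum}, $s^*(f)\leq\min\{\sigma_1,\sigma_2\}+25L^2/m$. Now apply Lemma~\ref{lem:sigma} and Proposition~\ref{prop:list}.
\end{proof}

This gives a statement in the form of \citet{Dobzinski2008}, with a vanishing additive term in place of a factor that grows with $m$.

\begin{corollary}
An efficient two-voter rule that is manipulable at a fraction $\varepsilon$ of profiles differs from some dictatorship at no more than a fraction $\varepsilon+(1+o(1))/\sqrt m$.
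\end{corollary}
\begin{proof}
Take as dictator the voter attaining the minimum in $s^*(f)$. Each profile where his top loses is either manipulable or counted by $s^*(f)$.
\end{proof}

\section{More Than Two Voters}\label{sec:more}

The hierarchy of \citet{Teplova2022} disappears when a third voter arrives. So does the bound of Theorem~\ref{thm:anon}, because an anonymous rule can now single out the odd voter, a device familiar from implementation theory \citep{Maskin1999}.

\begin{proposition}\label{prop:three}
For fixed $n\geq3$, $m\to\infty$: there are anonymous efficient rules with $s(f)\geq n2^{1-2n}-o(1)$.
\end{proposition}
\begin{proof}
Call a voter a dissenter if he ranks $c_2$ above $c_1$. If there is exactly one dissenter, elect his top. Otherwise elect the first, in the tie-breaking order, of the tops of the non-dissenters, or of all the tops if everyone dissents. The rule is anonymous, and is efficient because it always elects somebody's top.

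With probability $1-o(1)$ the tops $a_1,\dots,a_n$ are distinct and differ from $c_1$ and $c_2$. Fix such tops, and suppose voter $h$ is the only dissenter. He gets his top. A voter $i\neq h$ can alter the outcome only by dissenting. The winner is then $z_i$, the first in the tie-breaking order among the tops of the other $n-2\geq1$ non-dissenters. So the profile is stable if every $i\neq h$ ranks $a_h$ above $z_i$.

The candidates $c_1,c_2,a_h,z_i$ are distinct and differ from $a_i$. Given the tops, voter $i$ therefore ranks $c_1$ above $c_2$ and $a_h$ above $z_i$ with probability $1/4$, and voter $h$ dissents with probability $1/2$, all independently. The $n$ choices of $h$ give disjoint events, of total probability $n\cdot\frac12\cdot4^{1-n}=n2^{1-2n}$.
\end{proof}

The two-voter bound does have a consequence for larger electorates. Call an order \emph{truthful} for a rule if no voter holding it can manipulate, whatever the other ballots are. \citet{Arribillaga2016} compare rules by their sets of truthful orders, and \citet{Teplova2022} object that neutrality makes this comparison trivial. For an even number of voters, anonymity and efficiency already leave few truthful orders.

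\begin{corollary}\label{cor:am}
For all even $n$, all $m\geq3$: under an anonymous efficient rule, the fraction of orders that are truthful is at most $\sqrt{(\frac12\ln^2m+21L)/m}$.
\end{corollary}
\begin{proof}
Given such a rule $f$, let $g(P,Q)$ be its winner when half the voters report $P$ and half report $Q$. Then $g$ is an anonymous efficient two-voter rule. Suppose $P$ is truthful for $f$, and change the ballots of the first half from $P$ to $P'$ one at a time. No step improves the winner according to $P$, so $P$ does not rank $g(P',Q)$ above $g(P,Q)$. The same holds for the second half if $Q$ is truthful. Every pair of truthful orders is thus stable under $g$. Their fraction $\delta$ satisfies $\delta^2\leq s(g)$, and Theorem~\ref{thm:anon} applies.
\end{proof}

\section{Conclusion}

For efficient rules with $m\geq3$ candidates, we have established the following:
\begin{enumerate}
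\item For $n=2$, no anonymous rule is strictly less manipulable than plurality in the sense of Pathak and S\"onmez;
\item For $n=2$, the best anonymous rule is stable at a fraction $(\frac12+o(1))\ln^2m/m$ of profiles;
\item For $n=2$, every rule agrees with one dictator on its stable profiles, up to at most $(1+o(1))/\sqrt m$ of all profiles, and this is tight;
\item For fixed $n\geq3$, an anonymous rule can be stable at a fraction of profiles that does not vanish with $m$.
\end{enumerate}

The two-voter truncated Borda hierarchy thus separates its members on a vanishing fraction of profiles, and so must every other hierarchy of anonymous efficient two-voter rules. Our bounds match in the leading term only, and we do not know whether the status quo rule is exactly optimal for every $m$. For $n\geq3$, the best fraction of stable profiles attainable with many candidates also remains open.

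\begin{thebibliography}{99}

\bibitem[Arribillaga and Mass\'o(2016)]{Arribillaga2016}
Arribillaga, R.\,P.\ and J.\ Mass\'o (2016). {\em Comparing generalized median voter schemes according to their manipulability}. Theoretical Economics, {\bf 11(2)}, 547--586.

\bibitem[Barber\`a and Peleg(1990)]{Barbera1990}
Barber\`a, S.\ and B.\ Peleg (1990). {\em Strategy-proof voting schemes with continuous preferences}. Social Choice and Welfare, {\bf 7}, 31--38.

\bibitem[Dobzinski and Procaccia(2008)]{Dobzinski2008}
Dobzinski, S.\ and A.\,D.\ Procaccia (2008). {\em Frequent manipulability of elections: The case of two voters}. In: Internet and Network Economics (WINE 2008), pp.\,653--664. Springer.

\bibitem[Erd\H os et al.(1961)]{Erdos1961}
Erd\H os, P., C.\ Ko, and R.\ Rado (1961). {\em Intersection theorems for systems of finite sets}. Quarterly Journal of Mathematics, {\bf 12(1)}, 313--320.

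\bibitem[Friedgut et al.(2011)]{Friedgut2011}
Friedgut, E., G.\ Kalai, N.\ Keller, and N.\ Nisan (2011). {\em A quantitative version of the Gibbard--Satterthwaite theorem for three alternatives}. SIAM Journal on Computing, {\bf 40(3)}, 934--952.

\bibitem[Fristrup and Keiding(1998)]{Fristrup1998}
Fristrup, P.\ and H.\ Keiding (1998). {\em Minimal manipulability and interjacency for two-person social choice functions}. Social Choice and Welfare, {\bf 15}, 455--467.

\bibitem[Gibbard(1973)]{Gibbard1973}
Gibbard, A.\ (1973). {\em Manipulation of voting schemes: A general result}. Econometrica, {\bf 41(4)}, 587--601.

\bibitem[Huang(2024)]{Huang2024}
Huang, S.\ (2024). {\em Pairwise intersection profiles of intersecting families}. arXiv:2402.16730.

\bibitem[Isaksson et al.(2012)]{Isaksson2012}
Isaksson, M., G.\ Kindler, and E.\ Mossel (2012). {\em The geometry of manipulation: A quantitative proof of the Gibbard--Satterthwaite theorem}. Combinatorica, {\bf 32(2)}, 221--250.

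\bibitem[Katona(1972)]{Katona1972}
Katona, G.\,O.\,H.\ (1972). {\em A simple proof of the Erd\H os--Chao Ko--Rado theorem}. Journal of Combinatorial Theory, Series B, {\bf 13}, 183--184.

\bibitem[Kelly(1988)]{Kelly1988}
Kelly, J.\,S.\ (1988). {\em Minimal manipulability and local strategy-proofness}. Social Choice and Welfare, {\bf 5}, 81--85.

\bibitem[Landau(1953)]{Landau1953}
Landau, H.\,G.\ (1953). {\em On dominance relations and the structure of animal societies: III. The condition for a score structure}. Bulletin of Mathematical Biophysics, {\bf 15}, 143--148.

\bibitem[Maskin(1999)]{Maskin1999}
Maskin, E.\ (1999). {\em Nash equilibrium and welfare optimality}. Review of Economic Studies, {\bf 66(1)}, 23--38.

\bibitem[Maus et al.(2007a)]{Maus2007a}
Maus, S., H.\ Peters, and T.\ Storcken (2007a). {\em Anonymous voting and minimal manipulability}. Journal of Economic Theory, {\bf 135(1)}, 533--544.

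\bibitem[Maus et al.(2007b)]{Maus2007b}
Maus, S., H.\ Peters, and T.\ Storcken (2007b). {\em Minimal manipulability: Anonymity and unanimity}. Social Choice and Welfare, {\bf 29}, 247--269.

\bibitem[Mossel and R\'acz(2015)]{Mossel2015}
Mossel, E.\ and M.\,Z.\ R\'acz (2015). {\em A quantitative Gibbard--Satterthwaite theorem without neutrality}. Combinatorica, {\bf 35(3)}, 317--387.

\bibitem[Pathak and S\"onmez(2013)]{Pathak2013}
Pathak, P.\,A.\ and T.\ S\"onmez (2013). {\em School admissions reform in Chicago and England: Comparing mechanisms by their vulnerability to manipulation}. American Economic Review, {\bf 103(1)}, 80--106.

\bibitem[Satterthwaite(1975)]{Satterthwaite1975}
Satterthwaite, M.\,A.\ (1975). {\em Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions}. Journal of Economic Theory, {\bf 10(2)}, 187--217.

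\bibitem[Teplova and Ianovski(2022)]{Teplova2022}
Teplova, D.\ and E.\ Ianovski (2022). {\em Comparing the manipulability of approval voting and Borda}. arXiv:2203.15494.

\end{thebibliography}
\end{document}
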